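# RIGIDITY OF ADDITIVE PIES-TYPE APPROXIMATIONS FOR NON-INTEGRABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PIES-type algorithm replaces a monotone vector function by the gradient of a convex function. We consider all rules for doing this, for $C^1$ functions on $R^n$ with $n\ge2$, that are additive, match the function at the base point, and do not depend on the origin or on a common unit of quantity. The potentials that such a rule reproduces at every base point are, in one linear coordinate system, separable in some variables and quadratic in the rest. Each such class is reproduced by a hybrid of the PIES and symmetrized Newton rules. Moreover, every rule is either a Newton rule with a fixed step, which can fail to converge, or has runs that need order $\kappa\log(1/\epsilon)$ subproblems on quadratic problems of large condition number $\kappa$, with a constant depending on the rule. Relaxed PIES attains this order on integrable problems.

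## 1. INTRODUCTION

This paper asks how much better than the PIES technique an integrable approximation of a vector function can be. Section 2 defines a general class of approximation rules and determines the functions that they can leave unchanged. Section 3 discusses linear coordinate changes, gives an example, and derives a limit on the speed of convergence. Section 4 contains the proofs.

The PIES technique is described by Hogan [9]. Irwin [10] proved a convergence theorem for it and showed that a linear coordinate change can help. He closed by proposing two replacements: symmetrizing the Jacobian, and passing to the nearest conservative field. Carey [3] surveys other devices. Later convergence results, such as those of Ahn and Hogan [1], Pang and Chan [11], Dafermos [4], and Hammond and Magnanti [7], start from a given scheme or family of schemes. They do not determine which approximations are possible.

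The closest structural work that we know is that of Hofstätter and Knoerr [8], who classify continuous, additive, equivariant maps from convex functions to convex functions. The identity is such a map. We show that requiring a map to act on non-integrable monotone functions as well changes the picture, and we assume neither continuity nor equivariance under a group of rotations. Cavalletti and Westdickenberg [2] describe the scalar linear functionals of one sign on monotone maps. Our axioms resemble those of additive cost sharing [6].

Let $e=P_S-P_D$ be the excess of supply price over demand price. An equilibrium is a point $q^*$ with $e(q^*)=0$. When $e=\nabla\varphi$ with $\varphi$ convex, one minimization finds it. In general, one builds a convex function $T_pe$ whose gradient imitates $e$ near the base point $p$, and iterates

$$q^{t+1}\in\arg\min_q\ (T_{q^t}e)(q).\tag{1}$$

Ideally the approximation would alter $e$ only when it has to. The PIES technique alters every $e$ that has cross effects, integrable or not. Can a rule that always yields convex subproblems leave more of the integrable functions alone? For additive rules that ignore origin and scale we give a complete answer. The only possibilities are those obtained by combining diagonalization, a symmetrized Jacobian, and a linear coordinate change.

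## 2. APPROXIMATION RULES AND THE MAIN THEOREM

Let $n\ge2$. A *field* is a $C^1$ map $e:R^n\to R^n$. Write $J_e$ for its Jacobian and $S_e=\frac12(J_e+J_e^T)$. Let $M$ be the cone of *monotone* fields, those with $S_e\succeq0$ everywhere. The coordinate vectors are $u_1,\dots,u_n$.

A *rule* assigns a function $T_pe:R^n\to R$ to each $e\in M$ and $p\in R^n$, so that

(2) $T_pe$ is convex, vanishes at $p$, and has $e(p)$ as a subgradient at $p$;

(3) $T_p(e+f)=T_pe+T_pf$;

(4) if $f(r)=e(r+b)$, then $T_pf(r)=T_{p+b}e(r+b)$;

(5) if $f(r)=\lambda e(\lambda r)$ with $\lambda>0$, then $T_0f(r)=T_0e(\lambda r)$.

Condition (3) allows the sectors of a model to be approximated separately. Conditions (4) and (5) say that the origin and a common unit of quantity are irrelevant. No continuity or locality is assumed.

The PIES rule, in the form called SUB-PIES in [10], is

$$T_pe(p+h)=\sum_{i=1}^n\int_0^{h_i}e_i(p+su_i)\,ds.\tag{6}$$

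The *Newton rules* are

$$T_pe(p+h)=e(p)\cdot h+\tfrac c2\,h\cdot S_e(p)h,\qquad c\ge0,\tag{7}$$

and $c=1$ gives the symmetrized Newton rule.

If $B$ is invertible and quantities are changed by $q=Br$, then prices change to $f(r)=B^Te(Br)$. The formula $T^B_pf(r)=T_{Bp}e(Br)$ defines a rule $T^B$, which is $T$ written in the $r$-coordinates. There are many other rules. For example, one can average rules over coordinate systems, relax them as in (10) below, or average $e$ over the orthogonal group about $p$ and restore the term $e(p)\cdot h$.

Call $T$ *exact* on a convex $C^2$ function $\varphi$ if $T_p\nabla\varphi=\varphi-\varphi(p)$ for every $p$. For $0\le k\le n$, let $X_k$ be the class of convex functions of the form

$$g_1(r_1)+\dots+g_k(r_k)+Q(r_{k+1},\dots,r_n),\tag{8}$$

where $Q$ is a polynomial of degree at most two. "Exact on $X_k$" means exact on all its $C^2$ members.

**Theorem 1.** *For every rule $T$ there are a linear coordinate system $r$ and a number $k$ such that all the functions on which $T$ is exact belong to $X_k$. Conversely, in any linear coordinate system, the hybrid rule*

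$$T_pe(p+h)=\sum_{i\le k}\int_0^{h_i}e_i(p+su_i)\,ds+\sum_{i>k}e_i(p)h_i+\tfrac12\sum_{i,j>k}\partial_je_i(p)h_ih_j\tag{9}$$

*is exact on $X_k$.*

*Proof.* The converse follows by substitution. For the direct statement see section 4.

No coordinate system is singled out by (2)–(5), so the proof has to produce one. The next theorem shows that a rule which keeps all of $X_k$ keeps nothing else, even in part.

**Theorem 2.** *Let $k\ne n-1$, and let $T$ be a rule that is exact on $X_k$. Then $T_pe\in X_k$ for every $e\in M$ and every $p$. Furthermore:*

*(a) if $k=n$ and $T^D=T$ for every positive diagonal matrix $D$, then $T$ is the PIES rule;*

*(b) if $k=0$, then $T$ is the symmetrized Newton rule.*

*Proof.* See section 4.

Thus a rule that treats independent markets correctly must decouple all markets. If it also ignores the unit in which each good is measured, it is PIES.

The mechanism is easiest to see for $n=2$. A compactly supported field $(0,w_2)$, and also its negative, becomes monotone when we add $(\epsilon q_1,Kq_2)$ with $K$ large. If the rule reproduces the added field, then the potential it assigns to $(0,w_2)$ has curvature between $-\epsilon$ and $\epsilon$ in $q_1$. It is therefore affine in $q_1$. In the same way, the potential assigned to $(w_1,0)$ is affine in $q_2$. A gradient is a sum of two such fields, so these non-integrable fields restrict what the rule can do to integrable ones.

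For strongly monotone Lipschitz fields, the scale condition is unnecessary.

**Theorem 3.** *Suppose $T$ satisfies only (2), (3) and (4). Consider the functions $\varphi$ on which $T$ is exact and for which $\mu I\preceq\nabla^2\varphi\preceq LI$, with constants $0<\mu\le L$ depending on $\varphi$. In a suitable linear coordinate system, they all belong to one class $X_k$.*

*Proof.* A Fourier argument takes the place of rescaling. See section 4.

## 3. COORDINATE CHANGES AND CONVERGENCE

Up to linear coordinate changes there are exactly $n$ maximal classes on which a rule can be exact, namely $X_0,\dots,X_{n-2}$ and $X_n$. To see this, note that $r_1,\dots,r_k$ are, up to multiples, the only linear forms of which $X_k$ contains a non-quadratic function. Also, the quadratic forms in $X_k$ span a space of dimension

$$d_k=k+\tfrac12(n-k)(n-k+1).$$

These data determine the class. If $X_k$ is contained in a linear image of $X_l$, then $k\le l$ and $d_k\le d_l$. Since $d_k-d_{k+1}=n-k-1$, the inclusion is an equality unless $k=n-1$ and $l=n$.

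For a single function, the polynomial $Q$ in (8) can be diagonalized. Hence *some rule is exact on $\varphi$ if and only if $\varphi$ is separable in some linear coordinate system*. In that system the PIES rule is already exact on it.

**Example 1.** Suppose two goods each have a plant of their own and also share a third, with total cost

$$\varphi(q)=q_1^4+q_2^4+(q_1+q_2)^4.$$

The Hessians at $(1,0)$, $(0,1)$ and $(1,-1)$ are 12 times

$$\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&1\end{pmatrix}.$$

These are linearly independent. The Hessians of a function that is separable in some coordinates span at most two dimensions. So no rule is exact on $\varphi$.

The same restriction limits the speed of (1). A *run* is a sequence satisfying (1). Let $F_\kappa$ be the set of $C^2$ functions with $I\preceq\nabla^2\varphi\preceq\kappa I$. The *relaxed PIES rule* is

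$$T_pe(p+h)=\frac1n\sum_{i=1}^n\int_0^{nh_i}e_i(p+su_i)\,ds.\tag{10}$$

**Theorem 4.** *Let $T$ be a rule.*

*(a) If $T$ is a Newton rule, there are a $\kappa$, a separable $\varphi\in F_\kappa$ and a starting point for which (1), applied to $\nabla\varphi$, cycles or is undefined.*

*(b) Otherwise there is a $\gamma=\gamma(T)>0$ with the following property. For every $\kappa>1/\gamma$, there is a quadratic form $\varphi\in F_\kappa$ whose gradient has a run*

$$q^t=(1-1/\Lambda)^tq^0,\qquad q^0\ne0,\quad\Lambda\ge\gamma\kappa.$$

*(c) For the rule (10) and every $\varphi\in F_\kappa$, every run satisfies*

$$\varphi(q^{t+1})-\min\varphi\le\Big(1-\frac1{n\kappa}\Big)\big(\varphi(q^t)-\min\varphi\big).$$

*Proof.* Part (c) is a standard estimate, included for comparison. All three parts are proved in section 4.

The run in (b) needs at least $\frac12(\gamma\kappa-1)\log(1/\epsilon)$ subproblems to reduce $\varphi$ by the factor $\epsilon$. If the subproblems have unique solutions, it is the only run from $q^0$. So among fixed rules that converge on all the classes $F_\kappa$, relaxed PIES has the best worst-case order in $\kappa$. A method that chooses its coordinates from $J_e$, as proposed in [10], need not be additive and is not subject to this bound.

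## 4. PROOFS

Write $T=T_0$. By (4), this map determines the rule. Convergence of fields will mean locally uniform convergence together with first derivatives. Put

$$\Delta_hf(q)=f(q+h)-2f(q)+f(q-h),\qquad Q_A(q)=\tfrac12\,q\cdot Aq,$$

and let $P_u=I-uu^T$ for a unit vector $u$. Lemmas 1–3 do not use (5).

**Lemma 1.** *$T$ extends uniquely to a linear map from all fields to continuous functions. If $w_m\to w$, then $Tw_m\to Tw$ pointwise. If $S_w=0$, then $Tw(q)=w(0)\cdot q$.*

*Proof.* Given a locally bounded function $\beta\ge0$, choose a smooth nondecreasing $\theta$ with $\theta(|q|^2)\ge\beta(q)$. The field $g(q)=\theta(|q|^2)q$ has a symmetric Jacobian with $J_g\succeq\beta I$. In particular, every field is a difference of monotone fields.

Fix $q$. By (2) and (3), $\ell(e)=Te(q)-e(0)\cdot q$ is additive and nonnegative on $M$. A nonnegative additive function of $s\ge0$ is linear, so $\ell(se)=s\ell(e)$. Hence $\ell$, and with it $T$, has a unique linear extension. If $S_w=0$, then $\pm w\in M$, so $\ell(w)=0$.

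Suppose $w_m\to0$. Every subsequence has a further subsequence $w_{m_j}$ with $\|J_{w_{m_j}}\|\le1/j$ on the ball of radius $j$. Then $\beta=\sup_j j\|J_{w_{m_j}}\|$ is locally bounded. For the corresponding $g$ we have $g\pm jw_{m_j}\in M$, so $|\ell(w_{m_j})|\le\ell(g)/j$. Therefore $\ell(w_m)\to0$. ∎

For symmetric $A$, let $\Phi(A)$ be the image under $T$ of the field $q\mapsto Aq$. The map $\Phi$ is linear. If $A\succeq0$, then $\Phi(A)$ is convex, nonnegative, and zero at the origin.

Call a line through the origin *autonomous* if $\Phi(B)$ vanishes on it for some $B\succeq0$ whose kernel is that line. Any two such matrices are bounded by multiples of each other, so the choice of $B$ does not matter. The next lemma uses a squeezing argument of the kind familiar from Korovkin's theorem.

**Lemma 2.** *If $Ru$ is autonomous and $w$ is a field with $u\cdot w\equiv0$, then $Tw$ is affine on every line parallel to $u$.*

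*Proof.* Take $|u|=1$. By Lemma 1 we may multiply $w$ by a cutoff function and assume $\|J_w\|\le C$. Since $J_w=P_uJ_w$,

$$|z\cdot J_wz|\le C|P_uz||z|\le\epsilon|z|^2+\frac{C^2}{4\epsilon}|P_uz|^2.$$

So both functions

$$\pm Tw+\epsilon\,\Phi(I)+\frac{C^2}{4\epsilon}\,\Phi(P_u)$$

are images of monotone fields, and are convex. A finite convex function that is bounded on one line is constant on every parallel line. Thus the last term is constant on each line parallel to $u$. Restrict to such a line, drop that term, and let $\epsilon\to0$. ∎

**Lemma 3.** *If $Ru$ and $Rv$ are distinct autonomous lines and $e\in M$, then for every $s$ the function $\Delta_{su}Te$ is constant on lines parallel to $v$.*

*Proof.* Since $R^n=u^\perp+v^\perp$, we can write $e=w+w'$ with fields satisfying $u\cdot w\equiv0$ and $v\cdot w'\equiv0$. Lemma 2 gives $\Delta_{s'v}\Delta_{su}Te=0$ for all $s'$. So the continuous function $\Delta_{su}Te$ is affine on lines parallel to $v$. It is nonnegative by convexity, and hence constant on them. ∎

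Now use (5). For $e\in M$, the fields $\lambda^{-1}(e(\lambda q)-e(0))$ converge to $J_e(0)q$ as $\lambda\downarrow0$. By Lemma 1,

$$\lambda^{-2}\big(Te(\lambda q)-\lambda e(0)\cdot q\big)\longrightarrow\Phi(S_e(0))(q).\tag{11}$$

**Lemma 4.** *If every line is autonomous, then $T$ is a Newton rule.*

*Proof.* Let $e\in M$. By Lemma 3, $\Delta_hTe$ is constant in every direction not parallel to $h$. Since $n\ge2$, it is constant. Thus $Te$ is a polynomial of degree at most two. By (2), the left side of (11) does not depend on $\lambda$, so

$$Te(q)=e(0)\cdot q+\Phi(S_e(0))(q).$$

For a unit vector $u\perp v$ we have $vv^T\preceq|v|^2P_u$. So the nonnegative quadratic form $\Phi(vv^T)$ vanishes on $v^\perp$, and equals $\frac12c(v)(v\cdot q)^2$ for some $c(v)\ge0$. For independent $v,z$, apply $\Phi$ to

$$(v+z)(v+z)^T+(v-z)(v-z)^T=2vv^T+2zz^T.$$

Comparing coefficients gives $c(v)=c(z)$. So $c$ is constant and $\Phi(A)=cQ_A$ for all $A$. ∎

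**Proof of Theorem 1.** Let $X$ be the set of functions on which $T$ is exact. Consider the linear space

$$\mathcal A=\{A=A^T:\ \Phi(A)=Q_A\}.$$

Applying (11) to $\nabla\varphi(p+\cdot)$ shows that

$$\nabla^2\varphi(p)\in\mathcal A\qquad\text{for all }\varphi\in X\text{ and all }p.\tag{12}$$

*Step 1: we may assume $I\in\mathcal A$.* Among finite sums of the Hessians in (12), choose $A_0$ of largest rank $m$. All these Hessians are positive semidefinite, so they all vanish on $\ker A_0$. Choose coordinates $(x,y)\in R^m\times R^{n-m}$ in which $A_0=\operatorname{diag}(I_m,0)$. Every $\varphi\in X$ is then a function $\psi(x)$ plus a linear function of $y$. If $m\le1$ we are done. Otherwise,

$$T'_pf(x)=\big(T_{(p,0)}\tilde f\big)(x,0),\qquad\tilde f(x,y)=(f(x),0),$$

defines a rule on $R^m$. It is exact on each such $\psi$ and on $\frac12|x|^2$, and it suffices to prove the theorem for $T'$.

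So assume $I\in\mathcal A$. Then:

(13) if $A\in\mathcal A$ has a simple largest eigenvalue $\lambda$, its eigenline is autonomous.

Indeed, $B=\lambda I-A$ is positive semidefinite, has that line as kernel, and satisfies $\Phi(B)=Q_B$.

*Step 2: choice of coordinates.* Take a maximal orthonormal family of common eigenvectors of all the matrices in $\mathcal A$; it may be empty. After an orthogonal coordinate change, the family is $u_1,\dots,u_k$. Let $V$ be its orthogonal complement. By (12), every $\varphi\in X$ has $\partial_i\partial_j\varphi=0$ for $i\le k$ and $j\ne i$. Thus

$$\varphi=g_1(r_1)+\dots+g_k(r_k)+\psi(r_{k+1},\dots,r_n).$$

Suppose that some such $\psi$ is not a polynomial of degree at most two. We shall find a common eigenvector of $\mathcal A$ in $V$, contradicting maximality.

*Step 3: an autonomous line in $V$.* Some mollification $\tilde\varphi$ of $\varphi$ has, at some point, a third derivative $C$ whose restriction to $V$ is nonzero. We maximize this cubic form on the sphere, a device known from submanifold geometry [5]. Choose a unit vector $u\in V$ maximizing $C(u,u,u)$, and let $c>0$ be the maximum.

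The matrix $A=C(u,\cdot,\cdot)$ is a directional derivative of $\nabla^2\tilde\varphi$, so $A\in\mathcal A$ by (12). Since $\tilde\varphi$ splits in the same way as $\varphi$, we have $Au_i=0$ for $i\le k$. For a unit vector $v\in V$ orthogonal to $u$, the first and second order conditions along $u\cos t+v\sin t$ give

$$C(u,u,v)=0,\qquad 6\,C(u,v,v)-3c\le0.$$

Hence $Au=cu$, and all other eigenvalues of $A$ are at most $c/2$. By (13), $Ru$ is autonomous.

*Step 4: $u$ is a common eigenvector.* Let $Rv$ be any other autonomous line in $R^n$. Since $T\nabla\varphi=\varphi-\varphi(0)$, Lemma 3 shows that $\Delta_{su}\varphi$ is constant along $v$. The same holds for $\tilde\varphi$, so

$$0=C(u,u,v)=Au\cdot v=c\,u\cdot v.$$

Thus every other autonomous line is orthogonal to $u$.

Now take any $A'\in\mathcal A$. For small $\epsilon>0$, the matrix $A+\epsilon A'$ has a simple largest eigenvalue, with eigenline close to $Ru$. This line is autonomous by (13). It is not orthogonal to $u$, so it equals $Ru$. Therefore $u$ is an eigenvector of $A'$, which is the required contradiction. ∎

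**Proof of Theorem 2.** Let $V$ be the span of $u_{k+1},\dots,u_n$. The coordinate axes and all lines in $V$ are autonomous, because the corresponding forms $Q_{P_u}$ belong to $X_k$. If $k=0$, Lemma 4 applies, and exactness forces $c=1$. This proves (b).

In general, let $e\in M$ and put $g_i(t)=Te(tu_i)$. By Lemma 3, $\Delta_{su_i}Te$ depends only on $q_i$. Hence $F=Te-\sum_ig_i(q_i)$ is affine in each variable separately. It is therefore a polynomial, and it vanishes on the axes. At points with $q_i=q_j=0$, the inequalities $\Delta_{u_i\pm u_j}Te\ge0$ give

$$2|\partial_i\partial_jF|\le\Delta_1g_i(0)+\Delta_1g_j(0).$$

The polynomial $\partial_i\partial_jF$ does not involve $q_i$ or $q_j$, so it is bounded and hence constant. By linearity, every field $w$ satisfies

$$Tw(q)=\sum_ig_i(q_i)+\sum_{i<j}c_{ij}(w)\,q_iq_j,\qquad g_i(t)=Tw(tu_i).\tag{14}$$

Put $c_{ji}=c_{ij}$. These coefficients are continuous in $w$ by Lemma 1.

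Let $i>k$. Since $k\ne n-1$, there is another index $j>k$. By Lemma 3, $\Delta_{su_i}Te$ is constant along $u_j$ and along $u_i+u_j$, and so also along $u_i$. Thus $g_i$ is a polynomial of degree at most two.

Let $i\le k$ and $j\ne i$. We show that $c_{ij}(w)=0$. By continuity we may assume that $w$ has compact support, contained in $|q_i|\le a$, and that $\|J_w\|\le C$. Choose a separable convex $C^2$ function $G$ such that

- $\partial_l^2G=C$ for $l\ne i$;
- $\partial_i^2G=C$ for $|q_i|\le a$, and $\partial_i^2G=0$ for $q_i\ge a+1$.

Then $\nabla G\pm w\in M$ and $G\in X_k$, so both functions $G\pm Tw$ are convex. It follows that $g_i$ is affine on $[a+1,\infty)$. For any real $s$, evaluation at $q=(a+1+|s|)u_i$ gives

$$0\le\Delta_{su_i+u_j}(G+Tw)(q)=C+\Delta_1g_j(0)+2s\,c_{ij}(w).$$

Since $s$ is arbitrary, $c_{ij}(w)=0$. Now (14) shows that $Te\in X_k$ for $e\in M$.

For (a), we have $Te=\sum_ig_i(q_i)$. Let $D$ be diagonal, with entry 1 in place $i$ and $\delta>0$ elsewhere, and put $f_\delta(r)=De(Dr)$. By hypothesis, $Tf_\delta(tu_i)=Te(tu_i)=g_i(t)$. As $\delta\to0$, the field $f_\delta$ converges to $e_i(r_iu_i)\,u_i$, which is the gradient of a member of $X_n$. Lemma 1 and exactness give $g_i(t)=\int_0^te_i(su_i)\,ds$. This is (6). ∎

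**Proof of Theorem 3.** Let $X$ be the set of functions in the statement, and assume it is not empty. Define $\mathcal A$ as before. Let $Y$ be the space of all $C^2$ functions $\psi$, convex or not, such that

$$T\big(\nabla\psi(\cdot+b)\big)=\psi(\cdot+b)-\psi(b)\qquad\text{for all }b.$$

By Lemma 1, $Y$ is a translation-invariant linear space, closed under local $C^2$ convergence. It contains $X$ and the affine functions, and $Q_A\in Y$ exactly when $A\in\mathcal A$.

*Step 1: $Y$ contains quadratics and cosines.* For $\varphi\in X$, average $\varphi(\cdot+b)$ over $b\in[-a,a]^n$ and subtract the affine Taylor polynomial at 0. The Hessians of the result at $q$ and at 0 differ by $O(|q|/a)$. Along a sequence $a\to\infty$, these functions converge to a form $Q_{A_\varphi}$, where $A_\varphi\in\mathcal A$ is positive definite. After a coordinate change we may assume $I\in\mathcal A$.

For each $q$, the functional $\psi\mapsto T\nabla\psi(q)-\psi(q)+\psi(0)$ is continuous, so it defines a compactly supported distribution $\nu_q$. It annihilates all translates of the tempered function $\varphi$. Taking Fourier transforms shows that $\xi\mapsto\langle\nu_q,\exp(i\,\xi\cdot{})\rangle$ vanishes on $\operatorname{supp}\hat\varphi$. Consequently

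$$\cos(\xi\cdot q+\theta)\in Y\qquad\text{for }\xi\in\operatorname{supp}\hat\varphi,\ \theta\in R.$$

*Step 2: the frequencies lie on orthogonal lines.* Fix such a $\xi\ne0$, and put $u=\xi/|\xi|$. Let $A\in\mathcal A$. For small $\epsilon\ge0$, the matrix $uu^T+\epsilon A$ has a simple largest eigenvalue $\lambda$, with unit eigenvector $v$ close to $u$. Put $B=\lambda I-\epsilon A-uu^T$, which is positive semidefinite with kernel $Rv$. The function

$$\psi_\theta=Q_{\lambda I-\epsilon A}+|\xi|^{-2}\cos(\xi\cdot q+\theta)$$

belongs to $Y$. Its Hessian is $B+(1-\cos(\xi\cdot q+\theta))uu^T\succeq B$. Hence $\psi_\theta-\Phi(B)$ is convex. Given $q$, choose $\theta=-\xi\cdot q$. Then

$$0\le\Delta_{sv}\Phi(B)(q)\le\Delta_{sv}\psi_\theta(q)\le|\xi|^2s^4.$$

Divide by $s^2$ and let $s\to0$. Since the bound is uniform in $q$, the second distributional derivative of $\Phi(B)$ along $v$ is zero. So $\Phi(B)$ is affine on $Rv$. It is nonnegative and zero at the origin, so $Rv$ is autonomous.

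The case $\epsilon=0$ shows that $Ru$ is autonomous. Lemma 3, applied to $\nabla\psi_0$ with $\epsilon=0$, shows that $\cos(\xi\cdot q)$ is constant along every other autonomous line. Such lines are therefore orthogonal to $u$. As in the proof of Theorem 1, it follows that $Rv=Ru$ for small $\epsilon$, so $u$ is a common eigenvector of $\mathcal A$.

The distinct lines $Ru$ arising from all $\varphi\in X$ are mutually orthogonal. Make them the first $k$ axes by an orthogonal coordinate change. Each $\hat\varphi$ is then supported on these axes and the origin.

*Step 3: splitting.* Let $\hat\chi$ be smooth and supported in a small ball about a nonzero point of axis $i\le k$, on which $\xi_i\ne0$. The function $\varphi*\chi$ is the convolution of $\partial_i^2\varphi$ with a Schwartz function, so it is bounded. Its transform is supported on axis $i$, so it depends only on $r_i$.

It follows that, unless $j=l\le k$, the transform of $\partial_j\partial_l\varphi$ is supported at the origin. This derivative is bounded, so it is constant and equals $(A_\varphi)_{jl}$. For $j\le k$ and $l\ne j$ the constant is zero, because $u_j$ is an eigenvector of $A_\varphi$. Hence $\varphi\in X_k$. ∎

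**Proof of Theorem 4.** (a) If $c=0$, the subproblem is unbounded whenever $e(p)\ne0$. If $c>0$, take an odd $C^1$ function $e_1(q_1)$, with derivative between two positive constants, such that $e_1(1)=1$ and $e_1'(1)=1/(2c)$. Put $e_i=q_i$ for $i>1$. The run from $u_1$ alternates between $u_1$ and $-u_1$. A suitable positive multiple of $e$ has the same runs and has its potential in some $F_\kappa$.

(b) By (5), each $\Phi(A)$ is positively homogeneous of degree two. By Lemma 4, some line is not autonomous. So there is a unit vector $u$ with

$$\gamma:=2\,\Phi(P_u)(u)>0.$$

Put $A=uu^T+\kappa P_u$ and $\varphi=Q_A\in F_\kappa$. Then

$$\Lambda:=\max_{h\ne0}\frac{\Phi(A)(h)}{Q_A(h)}\ \ge\ \frac{\kappa\,\Phi(P_u)(u)}{1/2}=\gamma\kappa>1.$$

Let $h$ be any maximizer. We have $\Phi(A)\le\Lambda Q_A$, with equality at $h$. So every subgradient of $\Phi(A)$ at $h$ is a subgradient of $\Lambda Q_A$, and equals $\Lambda Ah$. For $p=-\Lambda h$, the subproblem

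$$T_p\nabla\varphi(p+z)=Ap\cdot z+\Phi(A)(z)$$

is therefore minimized at $z=h$. The new point is $p+h=(1-1/\Lambda)p$. Positive multiples of $h$ are also maximizers, so the step can be repeated indefinitely.

(c) The point $q^{t+1}$ is the average of the $n$ points that minimize $\varphi$ on the lines $q^t+Ru_i$. By convexity and $\nabla^2\varphi\preceq\kappa I$,

$$\varphi(q^{t+1})\le\frac1n\sum_i\min_s\varphi(q^t+su_i)\le\varphi(q^t)-\frac{|\nabla\varphi(q^t)|^2}{2n\kappa}.$$

Finally, $\nabla^2\varphi\succeq I$ gives $|\nabla\varphi|^2\ge2(\varphi-\min\varphi)$. ∎

## 5. MISCELLANEOUS

Theorem 1 fails if convexity, additivity or (4) is dropped. Without convexity, the integral of $e$ along the segment from $p$ to $q$ is exact on every potential. Without additivity, one can use the potential when it exists and PIES otherwise. Without (4), one can average $e$ over the orthogonal group about a fixed origin and correct the result by a constant field. That construction is exact on $|q|^4$.

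The condition on units in Theorem 2(a) is also needed. The prescription

$$\partial_iT_pe(p+h)=e_i(p)+\int_0^{h_i}\partial_ie_i\big(p+s(1,\dots,1)\big)\,ds$$

gives a rule that is exact on $X_n$ and differs from PIES.

Restricting attention to nearly integrable fields does not help. Fix any $\alpha>0$, and suppose a rule is defined only on the cone of monotone fields satisfying

$$|x\cdot(J_e-J_e^T)y|\le\alpha\,(x\cdot S_ex)^{1/2}(y\cdot S_ey)^{1/2}$$

at every point, for all $x,y$. Theorem 1 still holds. Its proof uses convexity of the image of a non-integrable field only in Lemmas 1 and 2. Those fields lie in the smaller cone once $g$, or the coefficient of $P_u$, is taken large enough.

These arguments also bear on the two proposals at the end of [10]. A field with Jacobian $S_e$ differs from $e$ by a field with skew Jacobian, which must be affine. So it exists only when $J_e-J_e^T$ is constant, and freezing $S_e$ at the base point gives (7). The nearest conservative field on a box, in the least squares sense, depends linearly on $e$ and leaves gradients unchanged. If it were monotone whenever $e$ is, the argument of Lemma 2 and the splitting in Lemma 3 would give $\partial_1^2\partial_2^2\psi=0$ for every smooth $\psi$. So it must sometimes produce a non-convex subproblem.

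We have not determined whether Theorem 3 holds without the bounds on the Hessian. Nor have we determined the best rate when the rule may depend on $\kappa$, since the constant in Theorem 4(b) depends on the rule.
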